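# Unmasked Conformal Selection: What Null Imputation Costs and How to Avoid It

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal selection picks test instances whose unobserved responses exceed a threshold, with finite-sample control of the false discovery rate (FDR). Optimized Conformal Selection (OptCS) trains and calibrates on the same labeled data by imputing test responses as null. In doing so it discards the values of sub-threshold responses. We ask whether this is necessary and what it costs.

We first show that the conditions defining OptCS force the omission. We then determine its cost in a Gaussian linear model with $d$ coefficients and rare hits, where calibration alone takes $h\asymp d$ labeled points. With any learner, the full-data variants of OptCS need at least $d^{2-o(1)}$ labeled points. The best procedure in the whole framework needs $d+h$, as many as sample splitting needs without noise. In a second model, the bound $d+h$ also holds for procedures that reveal responses sequentially.

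FDR control itself does not force the omission. We give a procedure that trains on raw responses, never trains on a test point, and controls the FDR for every symmetric learner. In the noiseless models it needs only $\max\{d,h\}$ labeled points. For stable learners and rare hits, it has the limiting power of an oracle that holds a second, independent labeled sample.

***Keywords:*** Conformal selection, FDR control, null imputation, e-value, jackknife, sample complexity.

## 1 Introduction

Conformal inference attaches distribution-free guarantees to black-box predictions (Vovk et al., 2005). It uses labeled data twice, once to fit a model and once to calibrate it. When labels are expensive, it matters whether the same observations can do both jobs.

We study this issue for selection. We observe labeled data $D=\{(X_i,Y_i)\}_{i=1}^n$ and test features $\{X_{n+j}\}_{j=1}^m$. A point is a *hit* if its response exceeds a threshold $c$, and a *null* otherwise. Writing $\mathcal H\subseteq[m]$ for the test hits, we seek $\mathcal S\subseteq[m]$ with

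$$
\mathrm{FDR}:=\mathbb E\left[\frac{|\mathcal S\setminus\mathcal H|}{1\vee|\mathcal S|}\right]\le q .
$$

Split conformal selection (SCS; Jin and Candès, 2023a) achieves this by dividing $D$ between the two jobs. OptCS (Bai and Jin, 2024) can avoid the division. Its variant OptCS-Full adds the test points to the training set with null labels. For an imputed point to look like a true null, all training responses pass through an encoding that is constant below the threshold. The benchmark in that paper, described there as unachievable, is an oracle that trains on $n$ points and calibrates on $n$ further points.

The encoding deserves a closer look. In a screening campaign almost every assayed compound misses the threshold, and the measured activities of those compounds may hold most of what can be learned. *Must a procedure ignore the sub-threshold responses of the points it calibrates on, and how much does it lose by doing so?*

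**Our contributions.**

- **OptCS must ignore them.** Every procedure satisfying the OptCS conditions is a *masking procedure* (Section 3.1). So is adaptive conformal selection (ACS; Gui et al., 2025).
- **The exact cost.** We find the best limiting performance of the entire OptCS framework in a Gaussian linear model, and of all masking procedures in a polynomial model (Section 3.2). Without noise, sample splitting attains both optima. OptCS-Full is polynomially worse than splitting.
- **The cost is avoidable.** Unmasked Conformal Selection (UCS) controls the FDR while training on raw responses (Section 4). It is optimal in both noiseless models among procedures with the resolution of $n$ calibration points. For stable learners it matches the oracle when hits are rare (Section 5).

We measure performance by the expected precision

$$
\mathrm{Prec}:=\mathbb E\left[\frac{|\mathcal S\cap\mathcal H|}{1\vee|\mathcal S|}\right]=\mathbb P(\mathcal S\neq\emptyset)-\mathrm{FDR}.
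$$

Precision tending to zero means that the output is either empty or almost entirely false. Table 1 summarizes the results. For example, take $h=d$ and $n=d+1$. Then UCS returns exactly $\mathcal H$ with probability tending to one, while every instance of OptCS has precision tending to zero.

| Procedure | Sub-threshold responses used | Best limiting precision | Labels needed for precision one |
|---|---|---|---|
| OptCS-Full, OptCS-Full-MSel (Model G) | none | $0$ | at least $d^{2-o(1)}$ |
| Best OptCS instance (a sample split) | preparatory fold | $\min\{1,(n-d)/h\}$ | $d+h$ |
| ACS (Model F) | initial fold and screened points | at most $\min\{1,(n-d)/h\}$ | at least $d+h$ |
| UCS | all | $\min\{1,n/h\}$ | $\max\{d,h\}$ |

*Table 1: Leading-order results in the noiseless models of Section 3.2. The third column is for $d<n=O(d)$.*

**Scope.** The paper is theoretical. Its power results concern rare hits, where the size of the calibration set matters at first order. For binary responses there are no sub-threshold values to discard, so the question does not arise.

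## 2 Preliminaries

### 2.1 Recap: OptCS

Split $D$ into $n_1$ preparatory and $n_2=n-n_1$ calibration points. For each $j$, OptCS takes $n_2+1$ inputs: the calibration points, followed by the imputed point $(X_{n+j},c)$. It computes one score for each input and a number $R_j>0$. These may also depend on the preparatory data and the other test features. With any internal randomness held fixed, the conditions of Bai and Jin (2024, Section 3.1) imply the following for all input values.

- **(O1)** Permuting the inputs permutes the scores and leaves $R_j$ unchanged.
- **(O2)** Suppose the last input has response at most $c$. Raising that response to $c$ does not lower its score, and changes neither the other scores nor $R_j$.

The p-value $p_j$ is the fraction of the $n_2+1$ scores that are at most the test score. The set $A=\{j:p_j\le qR_j/m\}$ is then pruned to

$$
\mathcal S=\{j\in A:\xi_jR_j\le r^*\},\qquad r^*=\max\big\{r\ge0:\#\{j\in A:\xi_jR_j\le r\}\ge r\big\}. \tag{1}
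$$

The $\xi_j$ are independent uniforms (heterogeneous pruning), one shared uniform (homogeneous), or all equal to one (deterministic).

The next fact is known (Fithian and Lei, 2022; Jin and Candès, 2023b). Appendix B.1 includes a proof.

**Lemma 1.** *For fixed $A$ and $(R_j)_{j\in A}$, each pruning option gives $\mathbb E[\mathbf 1\{j\in\mathcal S\}/(1\vee|\mathcal S|)]\le 1/R_j$ for $j\in A$.*

**Notations.** We write $\mathcal N=\{i\in[n]:Y_i\le c\}$ for the labeled nulls, and $D_{-i}$ for $D$ without point $i$. We set $\gamma=q(n+1)/m$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. Learners treat their training data symmetrically.

### 2.2 Related work

**Data reuse in conformal testing.** Marandon et al. (2024), Lee et al. (2025) and Huo et al. (2025) reuse calibration data by training symmetrically on calibration nulls and test points. Their settings are novelty detection or binary responses, where a null test point is fully observed. ACS does train on raw calibration responses, but it reads a null response only after screening that point out. We know of no earlier lower bound on what these restrictions cost when responses are quantitative.

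**Leave-one-out methods.** Our validity proof compares two points through a model fitted without either of them. This device is due to Barber et al. (2021), whose jackknife+ loses a factor of two in level and whose jackknife-minmax does not. Bhattacharyya et al. (2026) use a tournament correction to approximate full conformal prediction. These works concern prediction sets. For multiple testing, Zhang et al. (2022) obtain asymptotic FDR control from jackknife scores under stability. Our guarantee is finite-sample, and stability enters only the power analysis.

**E-values.** The last step of UCS is the e-BH procedure (Wang and Ramdas, 2022), randomized as in Xu and Ramdas (2023).

## 3 The cost of null imputation

### 3.1 Masking procedures

The following class describes what OptCS and ACS can see.

**Definition 1.** A *masking procedure* fixes $n_1$. It sees the preparatory data and the calibration hits in full. It also sees a *pool*: the features of the calibration nulls and the test points, in uniformly random order. It then runs in two phases.

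1. It examines pool points one at a time, adaptively, and stops when it chooses. An examined test point is identified as such and discarded. An examined calibration point has its response revealed.
2. It learns the indices of all pool points, but no further responses. It computes numbers $e_j\in[0,n_2+1]$, with $e_j=0$ for discarded points.

Let the *seed* consist of the random order and any randomness used in the two phases. For i.i.d. data, we require

$$
\sum_{j=1}^m\mathbb E\big[e_j\mathbf 1\{j\notin\mathcal H\}\big]\le m,\qquad
\mathbb E\left[\frac{\mathbf 1\{j\in\mathcal S\}}{1\vee|\mathcal S|}\,\Big|\,(X_i,Y_i)_{i\le n+m},\ \text{seed}\right]\le\frac{qe_j}{m}. \tag{2}
$$

The procedure is *static* if it skips the first phase. It is *fully masking* if it is static and $n_1=0$.

**Proposition 1.** *Every procedure satisfying (O1) and (O2), with any pruning option, is a static masking procedure. OptCS-Full and OptCS-Full-MSel are fully masking, for every learner and every encoding they allow. ACS, without acquisition of new labels, is a masking procedure.*

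The proof is in Appendix B.2. Condition (O2) mentions only the test point, but (O1) transfers it to every calibration point. No choice of scores can therefore avoid the censoring.

### 3.2 Sharp limits

We use two models. In each, a parameter $\theta$ is drawn once, the data are i.i.d. given $\theta$, and a point is a hit with marginal probability $\beta$.

- **Model G.** The parameter $\theta$ is uniform on the unit sphere of $\mathbb R^d$. We have $X\sim N(0,I_d)$ and $Y=\theta^\top X+\sigma\varepsilon$, with independent standard normal $\varepsilon$. The threshold is $c=z\sqrt{1+\sigma^2}$, where $\bar\Phi(z)=\beta$.
- **Model F.** Fix a prime $Q\ge(n+m)^3$. The parameter $\theta$ is a uniformly random polynomial of degree less than $d$ over $\mathbb F_Q=\{0,\dots,Q-1\}$. We take $X$ uniform on $\mathbb F_Q$ and $Y=\theta(X)$, so that $\beta=(Q-1-c)/Q$.

Model F is the secret-sharing scheme of Shamir (1979). Responses at any $d$ distinct features are independent and uniform, and they determine $\theta$. We call Model F, and Model G with $\sigma=0$, the *noiseless models*.

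Put $h=1/(q\beta)$. To leading order, this is the calibration size that SCS needs to select the hits when given a perfect classifier. Throughout, $q\in(0,1)$ is fixed and

$$
d\to\infty,\qquad h/d\to\eta\in(0,\infty),\qquad m/d\to\infty .
$$

Procedures may know everything about the model except $\theta$. Precision is averaged over $\theta$, so the upper bounds below also hold for the worst $\theta$.

**Theorem 1.** *Consider Model G with any noise level $\sigma\ge0$, possibly depending on $d$.*

*(i) If $n\le d^{2-\epsilon}$ for a fixed $\epsilon\in(0,1)$, every fully masking procedure has $\mathrm{Prec}\to0$.*

*(ii) If $n/d\to\nu\in(0,\infty)$, every static masking procedure satisfies*

$$
\limsup\ \mathrm{Prec}\le\min\Big\{1,\frac{(\nu-1)_+}{\eta}\Big\}. \tag{3}
$$

**Theorem 2.** *In Model F with $n/d\to\nu\in(0,\infty)$, every masking procedure satisfies (3).*

The proofs are in Appendices B.3 and B.4. In Model G, the censored responses reveal almost nothing about $\theta$. Nearly $d$ points must therefore be preparatory, and these are lost to calibration. In Model F, a sequential procedure must screen blindly until it has read nearly $d$ responses. It discards test hits at the same proportional rate as it reads calibration points, so it gains nothing over a split.

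**The bound (3) is attained in the noiseless models.** Suppose $\nu>1$, and recover $\theta$ from $n_1=d$ preparatory points. Run OptCS with homogeneous pruning, with $R_j=m/(q(n_2+1))$, and with the score

$$
2\cdot\mathbf 1\{y>c\}-\mathbf 1\{x\text{ is a predicted hit}\}.
$$

With probability tending to one, $A=\mathcal H$. The output is then $\mathcal H$ if $\xi R_j\le|\mathcal H|$, and is empty otherwise. Chebyshev's inequality gives $|\mathcal H|/(m\beta)\to1$ in probability. The precision therefore tends to the right side of (3).

**Remark 1.** Bai and Jin (2024) show that null imputation preserves the population ranking, so it is asymptotically harmless when the learner is consistent. Theorem 1(i) does not contradict this. It shows that the encoded data may need to be almost quadratically larger than the raw data before any learner can use them.

## 4 Unmasked Conformal Selection

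### 4.1 General procedure

Suppose test point $j$ is null. If it traded places with a labeled null $i$, its unknown response would enter the training data. However, the dataset $D_{-i}$ is available in both arrangements. UCS uses this common part to check the two arrangements against each other.

**Definition 2.** A *proposal* is a measurable function $a(x,x';D',\mathcal T)\in[0,\infty)$. Here $x$ and $x'$ are features, $D'$ is an unordered labeled dataset of size $n-1$, and $\mathcal T$ is a list of $m-1$ features.

The value of $a$ is the weight proposed for $x$ as a test point when $x'$ is a held-out null. It may use the raw responses in $D'$ in any way.

**Step 1: Paired proposals.** Let $\mathcal T_j$ list the test features other than $X_{n+j}$. For $i\in\mathcal N$, compute

$$
v_{ij}=a(X_{n+j},X_i;D_{-i},\mathcal T_j),\qquad u_{ij}=a(X_i,X_{n+j};D_{-i},\mathcal T_j).
$$

**Step 2: Certified weights.** Let $w_j$ be the largest $w\in[0,\max_{i\in\mathcal N}v_{ij}]$ such that

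$$
w+\sum_{i\in\mathcal N}u_{ij}+\sum_{i\in\mathcal N}(w-v_{ij})_+\le1. \tag{4}
$$

Set $w_j=0$ if there is no such $w$, or if $\mathcal N$ is empty. The first sum is the weight proposed for labeled nulls. The second is a penalty for labeled nulls whose removal from training weakens the proposal for $j$.

**Step 3: Selection.** Apply (1) with homogeneous pruning to $A=\{j:w_j>0\}$ and $R_j=1/(\gamma w_j)$.

### 4.2 Theoretical guarantee

**Theorem 3.** *Suppose $(X_i,Y_i)_{i\le n+m}$ are exchangeable. For every proposal, the numbers $e_j=(n+1)w_j$ satisfy $\mathbb E[e_j\mathbf 1\{j\notin\mathcal H\}]\le1$, and UCS has $\mathrm{FDR}\le q$.*

The proof is in Appendix B.5. It lets each null play the test point in turn and adds up the inequalities (4). Every proposal between two points of positive weight appears once with each sign, so these proposals cancel.

## 5 Instantiations of UCS

### 5.1 UCS-List: Certifying a shortlist

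Suppose the learner returns a region $\Gamma(D')$ of predicted hits. Fix a budget $b\ge1$ and take

$$
a(x,x';D',\mathcal T)=\mathbf 1\{x\in\Gamma(D')\}/b .
$$

This needs at most $n$ fits, whatever the value of $m$. Let

$$
N=\#\{i\in\mathcal N:X_i\in\Gamma(D_{-i})\},\qquad B_j=\#\{i\in\mathcal N:X_{n+j}\notin\Gamma(D_{-i})\}.
$$

A test point that lies in some $\Gamma(D_{-i})$, $i\in\mathcal N$, receives the full weight $1/b$ exactly when $1+N+B_j\le b$. The case $B_j=0$ corresponds to the unanimity required by the jackknife-minmax.

**Theorem 4.** *Consider either noiseless model, with $n/d\to\nu\in(0,\infty)$.*

*(i) Suppose $n\ge d+1$. Run UCS-List with $b=1$, where $\Gamma$ is the predicted hit region from least squares (Model G) or lowest-degree interpolation (Model F). Then $\mathbb P(\mathcal S=\mathcal H)$ and $\mathrm{Prec}$ both tend to $\min\{1,\nu/\eta\}$.*

*(ii) Consider any procedure that satisfies (2) for some $e_j\in[0,n+1]$ computed from all the observed data. It has $\limsup\mathrm{Prec}\le\min\{1,\nu/\eta\}$, and $\mathrm{Prec}\to0$ if $\nu<1$.*

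The proof is in Appendix B.6. At $h=d$, the masking procedures covered by (3) need twice as many labels as UCS. Measured against the oracle, the best masking procedure can never lose a larger factor, because SCS with $2n$ labeled points is the oracle.

### 5.2 UCS-Rank: Matching the oracle

Now suppose the learner returns a score $s_{D'}(x)\ge0$, with small values promising. The next proposal chooses its own cutoff.

Take calibration null scores $s_{(1)}\le s_{(2)}\le\cdots$, extended by $+\infty$, together with $m$ test scores. Let $M_k$ count the test scores strictly below $s_{(k)}$. For a cap $K\in\{1,2,\dots,\infty\}$, set

$$
\hat k=\max\{1\le k\le K:k\le\gamma M_k\}. \tag{5}
$$

Rule (5) selects the test points with scores strictly below the *cutoff* $s_{(\hat k)}$. It selects nothing if no $k$ qualifies. For $K=\infty$, this is SCS with $n$ calibration points.

To compute $a(x,x';D',\mathcal T)$, apply rule (5) to the following scores.

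- The calibration scores are $s_{D'}(x')$, and $s_{D'\setminus\{l\}}(X_l)$ for each null $l$ in $D'$.
- The test scores are $s_{D'}$ evaluated at $x$ and at the points of $\mathcal T$.

If $x$ is selected, put $a=1/(\gamma M_{\hat k})$. Otherwise put $a=0$. UCS-Rank needs at most $n(n+1)/2$ fits. They depend only on $D$ and can be reused for any test set.

**Proposition 2.** *Suppose $\mathcal N\ne\emptyset$ and all these fits return the same score $s$. Then UCS-Rank with $K=\infty$ returns the SCS selection for $s$, calibrated on all $n$ labeled points.*

Exact agreement of the fits is not needed in the limit. Let the distribution and the learner depend on $n$. Write $D_r$ for the first $r$ labeled points, and let $(X,Y)$ be an independent draw. Only the order of the scores matters, so we may rescale them by any deterministic strictly increasing map.

**Assumption 1.** The data are i.i.d., $m/n\to\infty$, and the following hold.

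(a) There is a deterministic function $\Lambda$, with $\Lambda(\infty)=\infty$, such that for every $t\ge0$,

$$
n\,\mathbb P(s_D(X)\le t\mid D)\to t,\qquad n\,\mathbb P(s_D(X)\le t,\ Y\le c\mid D)\to\Lambda(t),
$$

in $L^k$ for every finite $k$.

(b) For all fixed integers $r\ge0$ and all fixed $L,\epsilon,k>0$,

$$
\mathbb P\big(|s_{D_{n-r}}(X)\wedge L-s_{D_{n-r-1}}(X)\wedge L|>\epsilon\big)=O(n^{-k}).
$$

Part (a) describes the best-ranked $O(1/n)$ fraction of the population. It implies that $\Lambda(0)=0$ and that $\Lambda$ is 1-Lipschitz. Part (b) is out-of-sample stability. Neither part requires the learner to be consistent.

**Theorem 5.** *Suppose Assumption 1 holds, and fix $K<\infty$. Let $\zeta_1<\zeta_2<\cdots$ be a Poisson process with mean function $\Lambda$. Put $\tau=\max\{\zeta_k:k\le K,\ k\le q\zeta_k\}$, with $\max\emptyset=0$. Then UCS-Rank satisfies*

$$
\frac nm\big(|\mathcal S|,\,|\mathcal S\cap\mathcal H|\big)\ \xrightarrow{d}\ \big(\tau,\ \tau-\Lambda(\tau)\big).
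$$

*The same limit holds for the oracle, which applies rule (5) with the score $s_D$ and $n$ fresh calibration points.*

Proposition 2 and Theorem 5 are proved in Appendix B.7. The next result, proved in Appendix B.8, carries the comparison over to noisy responses.

**Proposition 3.** *In Model G, suppose $n/d\to\nu>1$ and $\sigma z\sqrt{\nu/(\nu-1)}\to\psi\in[0,\infty)$. Put $\lambda=\nu/(q\eta)$. Ranking by least-squares predictions satisfies Assumption 1 with*

$$
\Lambda(t)=\int_0^t\Phi\Big(\frac\psi2+\frac{\log(u/\lambda)}{\psi}\Big)\,du\quad(\psi>0),\qquad \Lambda(t)=(t-\lambda)_+\quad(\psi=0).
$$

In particular, suppose $\sigma^2\log d\to0$ and $\nu>\max\{1,\eta\}$. Then $\zeta_1>\lambda>1/q$, so $\tau-\Lambda(\tau)=\lambda$. Thus UCS-Rank selects all but a vanishing fraction of the hits, while every OptCS instance remains subject to (3).

## References

Bai, T. and Jin, Y. (2024). Optimized conformal selection: Powerful selective inference after data-dependent score construction. arXiv:2411.17983.

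Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49, 486–507.

Bhattacharyya, A., Zhang, B. and Barber, R. F. (2026). Approximating full conformal prediction: Distribution free guarantees via the tournament correction. arXiv:2605.29200.

Blanchard, G. and Roquain, E. (2008). Two simple sufficient conditions for FDR control. *Electronic Journal of Statistics*, 2, 963–992.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Annals of Statistics*, 50, 3091–3118.

Gui, Y., Jin, Y., Nair, Y. and Ren, Z. (2025). ACS: An interactive framework for conformal selection. arXiv:2507.15825.

Huo, Y., Wu, X., Zou, C. and Ren, H. (2025). Unified conformalized multiple testing with full data efficiency. arXiv:2508.12085.

Jin, Y. and Candès, E. J. (2023a). Selection by prediction with conformal p-values. *Journal of Machine Learning Research*, 24(244), 1–41.

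Jin, Y. and Candès, E. J. (2023b). Model-free selective inference under covariate shift via weighted conformal p-values. arXiv:2307.09291.

Lee, J., Popov, I. and Ren, Z. (2025). Full-conformal novelty detection. arXiv:2501.02703.

Marandon, A., Lei, L., Mary, D. and Roquain, E. (2024). Adaptive novelty detection with false discovery rate guarantee. *Annals of Statistics*, 52, 157–183.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22, 612–613.

Vovk, V. (2025). Inductive randomness predictors: Beyond conformal. arXiv:2503.02803.

Vovk, V., Gammerman, A. and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *Journal of the Royal Statistical Society, Series B*, 84, 822–852.

Xu, Z. and Ramdas, A. (2023). More powerful multiple testing under dependence via randomization. arXiv:2305.11126.

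Zhang, Y., Jiang, H., Ren, H., Zou, C. and Dou, D. (2022). AutoMS: Automatic model selection for novelty detection with error rate control. *Advances in Neural Information Processing Systems*, 35.

## A Deferred discussion

**Fewer fits.** Append to every feature an independent uniform fold label in $[F]$. In UCS-Rank, drop the folds of $x$ and $x'$ from every training set, and also drop the fold of $l$ when scoring $l$. This is again a proposal, so Theorem 3 applies. It uses at most $F+\binom F2+\binom F3$ fits. We do not analyze its power.

**The cap.** The capped and uncapped oracles agree whenever the uncapped one has $\hat k\le K$. Suppose the uncapped oracle selects $O_{\mathbb P}(m/n)$ points, so that its $\hat k$ is tight. A diagonal argument then extends the comparison in Theorem 5 to that oracle, for $K\to\infty$ slowly enough.

**Resolution.** The bound $e_j\le n_2+1$ in Definition 1 reflects the smallest possible conformal p-value. Vovk (2025) shows that i.i.d. sampling allows this floor to be lowered by a factor of about $\mathrm e$. If we allow $e_j\le C(n_2+1)$ for a constant $C$, our proofs give (3) with $C(\nu-1)_+$ in place of $(\nu-1)_+$. Theorem 1(i) and the failure at $n=d+1$ are unchanged.

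## B Technical proofs

### B.1 Proof of Lemma 1

Maximality gives $|\mathcal S|=r^*$. Under deterministic pruning, $j\in\mathcal S$ implies $|\mathcal S|\ge R_j$, which suffices.

For the other options we follow Blanchard and Roquain (2008). In the heterogeneous case, first condition on $(\xi_\ell)_{\ell\ne j}$. In both cases $r^*=g(\xi_j)$ for a nonincreasing function $g$. Let $u^*=\sup\{u\in[0,1]:uR_j\le g(u)\}$. If $\xi_j>u^*$, then $j\notin\mathcal S$. If $\xi_j<u^*$, monotonicity gives $g(\xi_j)\ge u^*R_j$. The expectation is therefore zero if $u^*=0$, and at most $u^*/(u^*R_j)$ otherwise. ∎

### B.2 Proof of Proposition 1

Fix $j$. Take a null calibration input, transpose it with the last input, apply (O2), and transpose back. By (O1), raising its response to $c$ does not lower its score, and changes neither the other scores nor $R_j$.

Do this for each calibration null in turn. The test score and $R_j$ are unchanged, and no calibration score decreases. The p-value $p_j^\circ$ computed from the censored calibration data $(X_i,Y_i\vee c)$ therefore satisfies $p_j^\circ\le p_j$. Define

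$$
e_j=\frac{m}{qR_j}\mathbf 1\{p_j^\circ\le qR_j/m\}.
$$

This uses only the information available to a static procedure. It is at most $n_2+1$ because $p_j^\circ\ge1/(n_2+1)$. Lemma 1 and $p_j^\circ\le p_j$ give the second part of (2).

For the first part, note that on $\{j\notin\mathcal H\}$ the imputed point equals $(X_{n+j},Y_{n+j}\vee c)$. This censored point is exchangeable with the censored calibration points. Condition on their multiset, the preparatory data and the other test features. By (O1), the value of $R_j$ computed from them is constant, and their rank p-value is super-uniform. Hence $\mathbb E[e_j\mathbf 1\{j\notin\mathcal H\}]\le1$.

OptCS-Full and OptCS-Full-MSel use every labeled response, including preparatory ones, only through $Y_i\vee c$. For OptCS-Full-MSel, take the $e_j$ above. For OptCS-Full, take

$$
e_j=\frac{m\,\mathbf 1\{j\in\mathcal S\}}{q\,(1\vee|\mathcal S|)}. \tag{6}
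$$

Its FDR guarantee (Bai and Jin, 2024, Section 4.2) gives (2). A selected point has $1/(n_2+1)\le p_j\le q|\mathcal S|/m$, so $e_j\le n+1$. Both procedures thus meet Definition 1 with an empty preparatory set.

ACS reserves $n_1$ labeled points and screens the rest using the information in the first phase of Definition 1. It selects the remaining test points once

$$
\frac{m}{n_2+1}\cdot\frac{1+\#\{\text{remaining calibration nulls}\}}{1\vee\#\{\text{remaining test points}\}}\le q .
$$

It controls the FDR (Gui et al., 2025, Theorem 1). So (6) satisfies (2), and the stopping rule gives $e_j\le n_2+1$. ∎

### B.3 Proof of Theorem 1

For any event $E$ determined by the data, the second part of (2) gives

$$
\mathrm{Prec}\le\mathbb P(E^c)+\frac qm\sum_{j=1}^m\mathbb E\big[e_j\mathbf 1\{j\in\mathcal H\}\mathbf 1_E\big]. \tag{7}
$$

Taking $E$ to be the whole space yields

$$
\mathrm{Prec}\le q\beta(n_2+1)=(n_2+1)/h. \tag{8}
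$$

Let $J$ be the set of calibration hits. Let $\mathcal G$ be generated by the labeled features, $J$, and $(Y_i)_{i\in[n_1]\cup J}$. For a new point $(X,Y)$, put $\pi(X)=\mathbb P(Y>c\mid X,\mathcal G)$.

**Lemma 2.** *In Model G, suppose $n\le d^{2-\epsilon}$ and $n_1\le\alpha d$, for fixed $\epsilon\in(0,1)$ and $\alpha\in[0,1)$. For every $\rho\in(\sqrt\alpha,1)$,*

$$
\mathbb E[\pi(X)^2]\le d^{-2/(1+\rho)+o(1)} .
$$

*Proof.* We use the standard device of a second posterior draw. Let $\theta'$ be a conditionally independent copy of $\theta$ given $\mathcal G$. With independent noise variables $\varepsilon,\varepsilon'$,

$$
\mathbb E[\pi(X)^2]=\mathbb P\big(\theta^\top X+\sigma\varepsilon>c,\ \theta'^\top X+\sigma\varepsilon'>c\big). \tag{9}
$$

We can write $\theta'=f(X_{1:n},J,(Y_i)_{i\in[n_1]\cup J},U)$, where $U$ is an independent uniform variable and $f$ takes values in the unit sphere.

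Put $t=\lceil d^{1-\epsilon/2}\rceil$ and $\delta=(\rho-\sqrt\alpha)/2$. Fix a deterministic set $J_0$ of at most $t$ calibration indices. Let $\theta'_{J_0}$ be the value of $f$ with $J_0$ in place of $J$. Let $\Pi$ project onto the span of $\{X_i:i\in[n_1]\cup J_0\}$. Then

$$
\theta^\top\theta'_{J_0}\le\|\Pi\theta\|+\langle(I-\Pi)\theta,\theta'_{J_0}\rangle .
$$

The projection $\Pi$ is independent of $\theta$ and has rank at most $\alpha d+t$. By concentration on the sphere, the first term exceeds $\sqrt\alpha+\delta$ with probability $e^{-\Omega(d)}$.

For the second term, condition on the labeled features, their noise variables, $U$ and $\Pi\theta$. This fixes $\theta'_{J_0}$. The vector $(I-\Pi)\theta$ is then uniform on a sphere of radius at most one, in dimension at least $(1-\alpha)d-t$. So the second term exceeds $\delta$ with probability $e^{-\Omega(d)}$.

There are at most $(n+1)^t=e^{o(d)}$ sets $J_0$. Also $\mathbb P(|J|>t)\le(n\beta)^t/t!$, with $n\beta=O(d^{1-\epsilon})$. A union bound shows that $\mathbb P(\theta^\top\theta'>\rho)$ decays faster than any power of $d$.

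Given $\theta,\theta'$ with $\theta^\top\theta'\le\rho$, the two standardized responses in (9) are jointly normal with correlation at most $\rho$. If both exceed $z$, their sum exceeds $2z$. This has probability at most $\exp(-z^2/(1+\rho))$. Finally, $z^2=(2+o(1))\log d$. ∎

For a static procedure, $e_j$ is determined by $\mathcal G$, the test features and the seed. Given these, $j$ is a hit with probability $\pi(X_{n+j})$. For any $\delta\in(0,1)$ and $\pi\in[0,1]$,

$$
\pi\le\frac{\delta}{1-\delta}(1-\pi)+\frac{\pi^2}{\delta}.
$$

Combining this with (2) and (7) gives

$$
\mathrm{Prec}\le\frac{q\delta}{1-\delta}+\frac{q(n+1)}{\delta}\,\mathbb E[\pi(X)^2]. \tag{10}
$$

Thus $\mathrm{Prec}\to0$ whenever $n\,\mathbb E[\pi(X)^2]\to0$.

For (i), apply Lemma 2 with $\alpha=0$ and with $\rho$ small enough that $2/(1+\rho)>2-\epsilon$.

For (ii), fix $\alpha<1$. Along any subsequence with $n_1\le\alpha d$, Lemma 2 and $n=O(d)$ give $\mathrm{Prec}\to0$. Along any subsequence with $n_1>\alpha d$, (8) gives $\limsup\mathrm{Prec}\le(\nu-\alpha)_+/\eta$. Let $\alpha\uparrow1$, and use $\mathrm{Prec}\le1$. ∎

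### B.4 Proof of Theorem 2

Put $t=\lceil\sqrt d\rceil$. If $n_1>d-2t$, then (8) gives the claim. Assume from now on that $n_1\le d-2t$.

Let $J$ be the set of calibration hits. Let $E$ be the event that all $n+m$ features are distinct and $|J|\le t$. Then $\mathbb P(E)\to1$.

Call a response *read* if it is preparatory, belongs to $J$, or has been revealed. On $E$, at most $d-t$ responses are read at the start. For the analysis, *interrupt* the first phase as soon as $d-t$ responses have been read.

Let the record $\omega$ consist of all indexed features, the seed, $J$, and the responses read up to the interruption or the end of the first phase, whichever comes first. Let $\mathbb P_0$ be the law under which all responses are instead independent, uniform on $\mathbb F_Q$, and independent of the features.

*Step 1: The record looks like pure noise.* Condition on distinct features and on the seed. A possible record in $E$ then occurs exactly when two things hold: some $s\le d-t$ specified responses take specified values, and the other $n-s$ labeled points are null.

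Condition further on those $s$ values and on $Y_{n+j}=y$. The other labeled responses are then $(t-1)$-wise independent and uniform. By the Bonferroni inequalities, the probability that all of them are null differs from $(1-\beta)^{n-s}$ by at most $(n\beta)^{t-1}/(t-1)!=o(1)$. Since $n\beta=O(1)$, the quantity $(1-\beta)^{n-s}$ is bounded away from zero.

Hence, given the features and the seed,

$$
\mathbb P(\omega,\ Y_{n+j}=y)=(1+o(1))\,\mathbb P_0(\omega)/Q, \tag{11}
$$

uniformly over $j$, $y$ and records in $E$.

*Step 2: Uninterrupted runs.* Let $I$ be the event of interruption. On $E\cap I^c$, each $e_j$ is a function of $\omega$. By (11) and (2),

$$
\frac qm\sum_j\mathbb E\big[e_j\mathbf 1\{j\in\mathcal H\}\mathbf 1_{E\cap I^c}\big]\le(1+o(1))\frac{q\beta}{1-\beta}=o(1).
$$

*Step 3: Interrupted runs.* At an interruption, exactly $k=n-d+t$ calibration nulls are unread. If $k<0$, no interruption occurs and we are done. Otherwise, let $M$ be the number of test points not yet discarded at the interruption. Only these points can have $e_j>0$. By (11),

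$$
\frac qm\sum_j\mathbb E\big[e_j\mathbf 1\{j\in\mathcal H\}\mathbf 1_{E\cap I}\big]\le(1+o(1))\frac{n_2+1}{hm}\,\mathbb E_0[M\mathbf 1_{E\cap I}]. \tag{12}
$$

Work under $\mathbb P_0$, given $E$ and $J$. The pool contains $m$ test points and $n_0=n_2-|J|\ge k$ calibration nulls. Their arrangement is uniform. It is independent of the pooled features and of the values that are revealed.

Each examined point is therefore a test point with probability equal to the current fraction of test points in the pool. If we continue examining points after the procedure stops, the full sequence of types is a uniformly random arrangement.

The $n_0$ nulls cut this sequence into $n_0+1$ gaps, each containing $m/(n_0+1)$ test points on average. On $I$, the variable $M$ counts the test points in the last $k+1$ gaps. Thus

$$
\frac{n_2+1}{m}\,\mathbb E_0[M\mathbf 1_I\mid E,J]\le(k+1)\Big(1+\frac{|J|}{n_0+1}\Big)\le k+1+t .
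$$

The right side of (12) is therefore at most $(1+o(1))(n-d+2t+1)/h$. Inserting Steps 2 and 3 into (7) proves (3). ∎

### B.5 Proof of Theorem 3

Fix $j$. Let $W_1,\dots,W_{n+1}$ be the labeled points together with $(X_{n+j},Y_{n+j})$, and write $x_k$ for the feature of $W_k$.

For each null $W_k$, let $w^{(k)}$ be the weight from Step 2 when $W_k$ is the test point and the other $n$ points are labeled. For distinct nulls $W_k$ and $W_i$, put

$$
a_{ki}=a\big(x_k,x_i;\{W_l\}_{l\ne k,i},\mathcal T_j\big).
$$

When $W_k$ is the test point, the values of $v$ and $u$ attached to $i$ are $a_{ki}$ and $a_{ik}$, respectively.

Let $P$ be the set of null indices with $w^{(k)}>0$. Inequality (4) holds for each $k\in P$. Drop its nonnegative terms with $i\notin P$, and use $y_+\ge y$. This gives

$$
|P|\,w^{(k)}+\sum_{i\in P\setminus\{k\}}(a_{ik}-a_{ki})\le1 .
$$

Sum over $k\in P$. The double sum vanishes, leaving $|P|\sum_{k\in P}w^{(k)}\le|P|$. So the weights of all the nulls sum to at most one. This is also true when $P$ is empty.

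The points $W_k$ are exchangeable given $\mathcal T_j$. Therefore $\mathbb E[w_j\mathbf 1\{j\notin\mathcal H\}]\le1/(n+1)$. By Lemma 1,

$$
\mathrm{FDR}\le\sum_{j=1}^m\gamma\,\mathbb E[w_j\mathbf 1\{j\notin\mathcal H\}]\le\frac{m\gamma}{n+1}=q. \qquad∎
$$

### B.6 Proof of Theorem 4

(i) With probability tending to one, $\mathcal N\ne\emptyset$ and every leave-one-out fit recovers $\theta$. Then $u_{ij}=0$ and $v_{ij}=\mathbf 1\{j\in\mathcal H\}$, so $w_j=\mathbf 1\{j\in\mathcal H\}$. The output is $\mathcal H$ if $\xi\le\gamma|\mathcal H|$, and is empty otherwise. Finally, $\gamma|\mathcal H|\to\nu/\eta$ in probability.

(ii) Inequality (7) gives $\mathrm{Prec}\le(n+1)/h$. Now suppose $\nu<1$.

In Model G, apply Lemma 2 with all $n$ responses included in $\mathcal G$ and with $\alpha\in(\nu,1)$. Then use (10), which needs only $e_j\le n+1$.

In Model F, let $E$ be the event that the features are distinct. Given such features, $Y_{n+j}$ is independent of the labeled responses, because $n+1\le d$ for large $d$. Then (2) and (7) give $\mathrm{Prec}\le\mathbb P(E^c)+q\beta/(1-\beta)\to0$. ∎

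### B.7 Proofs of Proposition 2 and Theorem 5

For $i\in\mathcal N$, put $C_i=s_{D_{-i}}(X_i)$. The application of rule (5) that defines $v_{ij}$ is the same for every $j$. We call it *run $i$*.

**Lemma 3.** *If run $i$ selects $j$ and has cutoff $\tau_i$, then $u_{ij}=v_{ij}\mathbf 1\{C_i<\tau_i\}$.*

*Proof.* Call a real number $t$ admissible if

$$
1+\#\{\text{calibration scores}\le t\}\le\min\big\{K,\ \gamma\,\#\{\text{test scores}\le t\}\big\}.
$$

By (5), every admissible $t$ lies strictly below the cutoff, and admissible values approach the cutoff. A test point is thus selected exactly when its score is at most some admissible $t$.

The runs defining $v_{ij}$ and $u_{ij}$ use the same scores, with the roles of $i$ and $j$ exchanged. Let $T$ be the set of $t$ such that

$$
\#\{\text{scores}\le t\text{ among }\mathcal N\text{ and test point }j\}\le\min\big\{K,\ \gamma\,(1+\#\{\text{other test scores}\le t\})\big\}.
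$$

In either run, consider $t$ at least the score of whichever of $i,j$ is the test point. Such a $t$ is admissible exactly when $t\in T$.

Since run $i$ selects $j$, we have $\sup T=\tau_i$, and this supremum is not attained. So the exchanged run selects $i$ exactly when $C_i<\tau_i$. In that case it has the same cutoff and the same number of selections as run $i$. ∎

**Proof of Proposition 2.** All runs coincide with SCS. Let $\mathcal S_0$ be its output. For $j\notin\mathcal S_0$, all $v_{ij}$ vanish, so $w_j=0$.

For $j\in\mathcal S_0$, all $v_{ij}$ equal $v=1/(\gamma|\mathcal S_0|)\le1/\hat k$. At most $\hat k-1$ calibration scores lie strictly below the cutoff. By Lemma 3, $w=v$ satisfies (4). Hence $R_j=|\mathcal S_0|$ for every $j\in\mathcal S_0$, and pruning keeps all of $\mathcal S_0$. ∎

**Proof of Theorem 5.**

*Step 1: Calibration scores.* We first show that Assumption 1(a) also holds for $s_{D_{n-k}}$, for each fixed $k$. Fix $t$ and $\epsilon$, and take $L>t+\epsilon$. Let $\Delta$ be the conditional probability, given $D$, that $s_{D_{n-k}}(X)\wedge L$ and $s_D(X)\wedge L$ differ by more than $\epsilon$.

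Since $\Delta\le1$, part (b) implies that every moment of $n\Delta$ tends to zero. The two quantities in (a) for $s_{D_{n-k}}$ at $t$ lie between those for $s_D$ at $t\pm\epsilon$, up to $n\Delta$. Continuity of $\Lambda$ gives the claim.

Now fix bounded intervals $I_1,\dots,I_k$, and take $L$ larger than their endpoints. Consider the last $k$ labeled points. By (b) and symmetry, outside an event of probability $o(n^{-k})$, each of their scores $s_{D_{-i}}(X_i)\wedge L$ is within $\epsilon$ of $s_{D_{n-k}}(X_i)\wedge L$. These $k$ points are independent given $D_{n-k}$. Enlarging and shrinking the intervals by $\epsilon$, and then letting $\epsilon\downarrow0$, gives

$$
n^k\,\mathbb P\big(n-k+l\in\mathcal N\text{ and }C_{n-k+l}\in I_l\text{ for all }l\le k\big)\to\prod_{l=1}^k\Lambda(I_l).
$$

Here $\Lambda(I_l)$ is the increment of $\Lambda$ over $I_l$. So the mixed factorial moments of the counts in disjoint intervals converge to those of independent Poisson variables. It follows that

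$$
(C_{(1)},\dots,C_{(K+1)})\xrightarrow{d}(\zeta_1,\dots,\zeta_{K+1}). \tag{13}
$$

The oracle's calibration points are i.i.d. given $D$. Its null scores satisfy (13) directly by (a).

*Step 2: Test scores.* By (a), conditional Chebyshev and $m/n\to\infty$,

$$
\frac nm\#\{j:s_D(X_{n+j})\le t\}\to t,\qquad\frac nm\#\{j\in\mathcal H:s_D(X_{n+j})\le t\}\to t-\Lambda(t) \tag{14}
$$

in probability. Monotonicity makes the convergence locally uniform in $t$.

Since $\Lambda$ is continuous and unbounded, almost surely the $\zeta_k$ are finite and distinct, and $q\zeta_k\ne k$. The oracle's limit now follows from (5), (13), (14) and the continuous mapping theorem.

*Step 3: All runs choose the same index.* Fix a large $L$ and a small $\epsilon$. Work on the event

$$
C_{(K+1)}<L-5\epsilon,\qquad C_{(k+1)}-C_{(k)}>2\epsilon,\qquad|C_{(k)}-k/q|>4\epsilon\quad(k\le K).
$$

By (13), its limiting probability is arbitrarily close to one for suitable $L$ and all small enough $\epsilon$.

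Call test point $j$ *steady* if $s_{D_{-i}}(X_{n+j})\wedge L$ is within $\epsilon$ of $s_D(X_{n+j})\wedge L$ for every $i$. By (b), a union bound and Markov's inequality, only $o_{\mathbb P}(m/n)$ test points are not steady. A union bound over pairs also shows that, with probability tending to one, every leave-two-out score of every null $l$, truncated at $L$, is within $\epsilon$ of $C_l\wedge L$.

Together with (14), this gives the following outside an event of vanishing probability, for every run and every $k\le K$.

- The $k$-th smallest calibration score is within $\epsilon$ of $C_{(k)}$ and belongs to the same labeled point.
- The count $M_k$ satisfies $|\gamma M_k/q-C_{(k)}|\le3\epsilon$.

Every run therefore has $\hat k=\max\{k\le K:k\le qC_{(k)}\}$. If no $k$ qualifies, all $v_{ij}$ vanish and $\mathcal S=\emptyset$; in that case put $\hat\tau=0$. Otherwise put $\hat\tau=C_{(\hat k)}$, which is at least $1/q$.

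*Step 4: Almost all of the common selection survives.* Suppose $\hat\tau>0$. A steady point with $s_D(X_{n+j})>\hat\tau+2\epsilon$ is selected in no run, so it has $w_j=0$.

Let $G$ be the set of steady points with $s_D(X_{n+j})<\hat\tau-2\epsilon$. Every run selects all of $G$. For $j\in G$,

$$
\frac{1}{q(\hat\tau+3\epsilon)}\le v_{ij}\le\frac1{\hat k}\qquad(i\in\mathcal N).
$$

By Lemma 3, $u_{ij}=v_{ij}$ for the $\hat k-1$ indices with the smallest $C_i$, and $u_{ij}=0$ for the rest. So $w=\min_iv_{ij}$ satisfies (4), and $w_j\ge1/(q(\hat\tau+3\epsilon))$.

By (14), $\gamma|G|\ge q(\hat\tau-3\epsilon)$ outside an event of vanishing probability. Pruning then keeps all of $G$ whenever $\xi\le(\hat\tau-3\epsilon)/(\hat\tau+3\epsilon)$. This has conditional probability at least $1-6\epsilon$.

On these events, (14) shows that $\frac nm(|\mathcal S|,|\mathcal S\cap\mathcal H|)$ is within $O(\epsilon)+o_{\mathbb P}(1)$ of $(\hat\tau,\hat\tau-\Lambda(\hat\tau))$. By (13), $\hat\tau\xrightarrow{d}\tau$. Let $n\to\infty$, then $\epsilon\downarrow0$, and then $L\to\infty$. ∎

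### B.8 Proof of Proposition 3

Call an event *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. Let $\hat\theta$ be the least-squares estimate, and put $r^2=1+\sigma^2d/(n-d)$. Rescale the predictions to

$$
s_D(x)=n\,\bar\Phi(\hat\theta^\top x/r).
$$

Use the same deterministic map for the fits on subsamples.

*Part (a).* For a Gaussian design, $\hat\theta-\theta$ has the law of $\sigma g/\sqrt{\chi^2_{n-d+1}}$, where $g\sim N(0,I_d)$ is independent of the denominator. On an overwhelming event, therefore,

$$
\|\hat\theta\|=r+O(n^{-1/3}),\qquad\kappa:=\hat\theta^\top\theta/\|\hat\theta\|=1/r+O(n^{-1/3}).
$$

Given $D$, the variable $W=\hat\theta^\top X/\|\hat\theta\|$ is standard normal, and $Y\mid W\sim N(\kappa W,\,1+\sigma^2-\kappa^2)$. The variable $n\bar\Phi(W)$ is uniform on $[0,n]$.

For fixed $t>0$, the normal tail expansion shows that $\{s_D(X)\le t\}=\{n\bar\Phi(W)\le t+o(1)\}$. This gives the first limit in (a).

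Next, $n\beta\to\lambda$. At $n\bar\Phi(W)=u>0$, the same expansion gives $z(W-z)\to\log(\lambda/u)$. Hence

$$
z(c-\kappa W)\to\psi^2/2+\log(u/\lambda),\qquad z^2(1+\sigma^2-\kappa^2)\to\psi^2 .
$$

If $\psi>0$, the conditional probability of a null tends to $\Phi(\psi/2+\log(u/\lambda)/\psi)$. If $\psi=0$, it tends to $\mathbf 1\{u>\lambda\}$ for $u\ne\lambda$. Dominated convergence in $u$ gives the stated $\Lambda$.

Both limits hold uniformly on the overwhelming event, and both quantities are always at most $n$. They therefore converge in every $L^k$.

*Part (b).* Let $\mathbf X_\ell$ and $\hat\theta_\ell$ be the design matrix and the estimate from the first $\ell=n-O(1)$ points. Then

$$
\hat\theta_\ell-\hat\theta_{\ell-1}=(\mathbf X_\ell^\top\mathbf X_\ell)^{-1}X_\ell\,(Y_\ell-\hat\theta_{\ell-1}^\top X_\ell).
$$

Since $\nu>1$, on an overwhelming event the three factors have norms $O(1/n)$, $O(\sqrt n)$ and $O(\log n)$. The prediction at an independent $X$ therefore changes by $O(n^{-1/3})$ on an overwhelming event.

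For fixed $L$, the map $y\mapsto(n\bar\Phi(y/r))\wedge L$ is Lipschitz with constant $O(\sqrt{\log n})$. This proves (b). ∎
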